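# ONE RULE DETERMINES THE CHVÁTAL RANK UP TO A POLYNOMIAL IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Statement of the Problem.** Let $P=\{x\in\mathbb R^n: Ax\ge b\}$ be a rational polyhedron, and let $P_I$ be the convex hull of its integer points. Glover's all-integer algorithm [12] changes variables by unimodular transformations and raises lower bounds on the new variables by rounding. Glover asked how the transformations are best chosen, and suggested using positive combinations of the constraints as well. He also reported a problem in three variables on which Gomory's algorithm [13] needs more than 1500 pivots. We determine, within a factor polynomial in $n$, how much of this slowness remains when every choice is made at once.

An *integer form* is a linear function with integer coefficients. One *round* replaces $P$ by its Chvátal closure [4],

$$P'=\{x\in P:\ ax\ge\lceil \textstyle\min_P a\rceil \text{ for every integer form } a \text{ bounded below on } P\}.$$

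Write $P^{(t)}$ for the result of $t$ rounds. The *rank* of $P$ is the least $t$ with $P^{(t)}=P_I$. Whatever Glover's or Gomory's algorithm derives with $t$ roundings is valid for $P^{(t)}$, under any rule of choice.

Call a closed convex set $R\subseteq P$ *$t$-absorbing* in $P$ if it obeys the rule

$$y\in R,\quad v\in\mathbb Z^n,\quad s\ge 0,\quad y+(s+t)v\in P\quad\Longrightarrow\quad y+sv\in R. \tag{1}$$

Thus a ray that leaves $R$ in an integer direction must leave $P$ within $t$ more steps. Intersections preserve the rule, so there is a smallest $t$-absorbing set containing $P\cap\mathbb Z^n$. We denote it by $E_t(P)$. Its definition involves no cutting planes.

**Theorem.** *There is an integer $\kappa(n)=O(n^{27})$ such that, for every rational polyhedron $P\subseteq\mathbb R^n$ and every integer $t\ge1$,*

$$P^{(\kappa(n)t)}\ \subseteq\ E_t(P)\ \subseteq\ P^{(t)}.$$

The second inclusion is a familiar way of proving that rounding is slow. The first says that this argument accounts for all slowness, up to the factor $\kappa(n)$, for every polyhedron and every objective function.

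One consequence concerns an integer matrix $A$ of rank $n$ whose $n\times n$ minors are at most $\Delta$ in absolute value. The rank of $P$ is then $O(n^{28}\Delta)$. The earlier general bound [8] is exponential in $n$, and the linear dependence on $\Delta$ cannot be improved.

The theorem counts rounds, each of which may contain many cuts, so it does not give a fast algorithm for integer programming. We have not tried to reduce the exponent 27. It cannot be less than 2.

**Tools of the Proof.**

1. A convex potential function, which disposes of problems without integer points in polynomially many rounds.

2. A passage to nonnegative variables with positive costs, which removes any part of the problem that is cut off by a hyperplane, has no integer points, and is narrow in suitable variables.

3. An induction on the number of independent long integer directions outside an absorbing set.

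The lemmas are proved in Appendix I. Appendix II discusses earlier work.

## I. The Absorption Rule and Changes of Variables.

A round preserves inclusions and commutes with unimodular transformations and integer translations. If $\pi$ deletes some coordinates, then $\pi(K^{(t)})\subseteq(\pi K)^{(t)}$. We also use three published facts.

(A) The closure of a rational polyhedron $K$ is a rational polyhedron, and $F'=K'\cap F$ for every face $F$ of $K$ [17].

(B) If all nonzero vectors of a lattice in Euclidean $d$-space have length at least $\lambda$, the dual lattice has $d$ independent vectors of length at most $d/\lambda$ [2].

(C) If a nonempty compact convex set in $\mathbb R^k$ has no integer point, some nonzero integer form has width at most $k^2$ on it. This flatness bound follows from [2] and John's ellipsoid theorem. The *width* of a form is its maximum minus its minimum.

**Lemma 1.** *For every integer $t\ge0$, the set $P^{(t)}$ is $t$-absorbing in $P$.*

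This gives the second inclusion of the theorem. The next lemma lets us work with polytopes when proving the first.

**Lemma 2.** *If $P_j=P\cap[-j,j]^n$, then $P^{(t)}=\bigcup_j P_j^{(t)}$ for every integer $t\ge 0$.*

Let $C$ be compact and convex, and let $N>0$. A rational subspace $V$ is *$N$-complete* for $C$ if every integer vector $v$ with $Nv\in C-C+V$ belongs to $V$. That is, no long integer direction remains in $C$ once $V$ is factored out.

**Lemma 3.** *Let $V$ be $N$-complete for $C$, and put $d=n-\dim V$. After a unimodular change of variables, $V=\{x:x_1=\dots=x_d=0\}$ and each of $x_1,\dots,x_d$ has width at most $n^3N$ on $C$.*

## II. Problems Without Integer Points.

A *cap* of $K$ is its intersection with a closed halfspace. We first remove most of a cap that lies in a small box.

**Lemma 4.** *Let $K\subseteq\mathbb R^d$ be a rational polytope, with $d\ge1$, and let $h$ be an affine function nonnegative on $K$. Suppose that $K\cap\{h\le1\}$ has no integer point and lies in $[0,N]^d$, where $N$ is a positive integer. If $0<\varepsilon<1$, then $h>1-\varepsilon$ holds after $O(d^3N^2/\varepsilon)$ rounds.*

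A polytope without integer points need not fit in a small box. We therefore slice it as Lenstra's algorithm [15] does, but thicken each slice to a cap. All caps at one level of the recursion can then be treated in the same rounds, so the costs of the levels add.

**Lemma 5.** *There is a positive integer $\rho=\rho(n)=O(n^{17})$ such that $K^{(\rho)}=\emptyset$ for every rational polytope $K\subseteq\mathbb R^n$ without integer points.*

This lets us escalate a bound one unit at a time. An *integer affine function* is an integer form plus an integer constant.

**Lemma 6.** *Let $u$ be an integer affine function that is nonnegative at the integer points of a rational polytope $K\subseteq\mathbb R^n$. If $u\ge-G$ on $K$, where $G\ge0$, then $u\ge0$ holds after at most $(G+1)(\rho+1)$ rounds.*

## III. The Removal of a Cap.

We next remove a cap completely, in a number of rounds linear in its size. It is convenient to use nonnegative variables with positive costs, as in Glover's tableau. The variables need not be independent.

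**Lemma 7.** *Let $u=(u_1,\dots,u_m)$ be integer affine functions that are nonnegative on a rational polytope $K\subseteq\mathbb R^n$. Let $M$ be a positive integer, and let $\theta\in\mathbb R^m$ satisfy $\theta_j>1/M$ for all $j$. If $\theta u>1$ at every integer point of $K$, then $\theta u>1$ holds after $O(m^2M\rho)$ rounds.*

**Lemma 8.** *Let $K\subseteq\mathbb R^n$ be a rational polytope, and let $h$ be an affine function of $x_1,\dots,x_d$, with $d\ge1$ and $\min_K h=0$. Suppose that the cap $K\cap\{h\le1\}$ has no integer point, and that $x_1,\dots,x_d$ have width at most $N$ on it, where $N$ is a positive integer. Then $h>1$ holds after $O(n^4N\rho)$ rounds.*

The cap may be arbitrarily long in the other variables, and integer points may lie arbitrarily close to it.

## IV. Chains and Convergence to an Absorbing Set.

In this section $P$ is a rational polytope, $t\ge1$ is an integer, and $R$ is a nonempty $t$-absorbing set containing $P\cap\mathbb Z^n$.

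An *$N$-chain* for $C$ is a sequence of linearly independent integer vectors $v_1,\dots,v_k$ such that

$$Nv_i\in C-C+\operatorname{span}(v_1,\dots,v_{i-1})\qquad(i=1,\dots,k).$$

The empty chain is allowed. The span of a chain that cannot be extended is $N$-complete for $C$. The following lemma is the one place where the upper bound uses rule (1).

**Lemma 9.** *Let $C\subseteq P\setminus R$ be nonempty, compact and convex, with an $N$-chain of length $k$ spanning $V$. Let $0<N'<N-kt$. Then there is a nonempty compact convex set $C^-\subseteq C$ for which the same vectors form an $N'$-chain, and such that $C^-+V$ misses $R$.*

A hyperplane parallel to $V$ therefore separates $C^-$ from $R$. If longer chains have already been eliminated, Lemma 8 applies to the cap that this hyperplane cuts off. Put $N_k=2nt(n+2-k)$.

**Lemma 10.** *There is an integer $T=O(n^{26}t)$, depending only on $n$ and $t$, with the following property. For $k=n+1,n,\dots,0$, no nonempty compact convex subset of $P^{((n+1-k)T)}\setminus R$ has an $N_k$-chain of length $k$.*

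The theorem now follows. Every point carries the empty chain, so the case $k=0$ gives $P^{((n+1)T)}\subseteq R$. If instead $R$ is empty, Lemma 5 applies. This proves the first inclusion for polytopes.

For an unbounded $P$, the set $E_t(P)\cap P_j$ is $t$-absorbing in $P_j$ and contains its integer points. It therefore contains $P_j^{(\kappa(n)t)}$, and Lemma 2 completes the proof.

## V. Consequences and Example Problems.

Define the *overhang* $\tau(P)$ as the infimum of the real $t\ge0$ for which $P_I$ is $t$-absorbing. It measures how far $P$ extends beyond $P_I$ along rays that start in $P_I$, counted in integer steps. It is zero if $P_I$ is empty. A $t$-absorbing set is also $t'$-absorbing for $t'\ge t$, so Lemma 1 and the theorem give the first corollary.

**Corollary 1.** *Every rational polyhedron $P\subseteq\mathbb R^n$ satisfies*

$$\tau(P)\le\operatorname{rank}P\le\kappa(n)\,(\tau(P)+1).$$

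*Moreover, let an inequality be valid for $P_I$ but not for $P$, and let $t$ be the least positive integer for which it holds on $E_t(P)$. The number of rounds needed to derive it lies between $t$ and $\kappa(n)t$.*

**Corollary 2.** *Let $A$ be an integer matrix of rank $n$ whose $n\times n$ minors are at most $\Delta$ in absolute value. For every rational $b$, the polyhedron $P=\{x:Ax\ge b\}$ has $\tau(P)\le n\Delta+1$. Hence its rank is $O(n^{28}\Delta)$.*

**Corollary 3.** *For fixed $n$ and a rational polytope $P$ given by inequalities, one can compute in polynomial time an integer $t\ge0$ with $t\le\operatorname{rank}P\le\kappa(n)(t+2)$.*

The rank can be exponential in the input length even in the plane, so Corollary 3 cannot be obtained by carrying out the rounds. In the two examples below, $k$ is a positive integer.

**Problem 1.** The classical triangle with vertices $(0,0)$, $(0,1)$, $(k,\tfrac12)$ is given by

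$$x_1\ge0,\qquad -x_1+2kx_2\ge0,\qquad -x_1-2kx_2\ge-2k.$$

Here $\Delta=4k$. The ray from $(0,\tfrac12)$ in the direction $(1,0)$ shows that $\tau\ge k$. The rank is thus at least $\Delta/4$, and Corollary 2 has the right order in $\Delta$.

**Problem 2.** Minimize $x_1+x_2+x_3$ over nonnegative integers, subject to

$$\begin{aligned}(2k+1)x_1-kx_2-kx_3&\ge k\\ -kx_1+(2k+1)x_2-kx_3&\ge0\\ -kx_1-kx_2+(2k+1)x_3&\ge-k.\end{aligned}$$

This is already a prime bounding form in Glover's sense. Each constraint has one positive coefficient, so the solutions are closed under componentwise minima.

The point $(k,k,k)$ is feasible. To see that it is optimal, let $x\le(k,k,k)$ be an integer solution and put $L_i=3x_i-(x_1+x_2+x_3)$. The left sides are $kL_i+x_i$, and $L_i\ge0$ whenever $x_i=k$. Hence $L_1\ge0$, $L_2\ge0$ and $L_3\ge-1$. The $L_i$ are congruent modulo 3 and sum to zero, so all vanish. The first constraint now forces $x=(k,k,k)$.

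The points $(k+1,k,k)$ and $(k+1,k+1,k)$ are also feasible. The mean of the three is $y=(k+\tfrac23,k+\tfrac13,k)$, and $y-k(1,1,1)$ satisfies all the constraints. By Lemma 1,

$$(t+\tfrac23,\ t+\tfrac13,\ t)\in P^{(t)}\qquad(0\le t\le k).$$

This point has objective value $3t+1$. Thus at least $k$ roundings are needed, whatever transformations and derived constraints are used. Plain bound escalation needs at most $3k$, since each step raises a bound by at least one.

## APPENDIX I

Throughout, $|\cdot|$ is the Euclidean norm, $e_i$ is a unit vector, and $\{\alpha\}$ is the fractional part of a real number $\alpha$.

**Proof of Lemma 1.** Let $y\in P^{(t)}$, $v\in\mathbb Z^n$ and $s\ge0$. Put $x^j=y+(s+t-j)v$, and suppose that $x^0\in P$. We show that $x^j\in P^{(j)}$ for $j\le t$.

Assume this for some $j<t$. The point $x^{j+1}$ lies between $y$ and $x^j$, and so belongs to $P^{(j)}$. Let $a$ be an integer form with minimum $\mu$ on $P^{(j)}$. If $av\ge0$, then $ax^{j+1}\ge ay\ge\lceil\mu\rceil$, because $y\in P^{(j+1)}$. Otherwise $av\le-1$, and $ax^{j+1}\ge ax^j+1\ge\lceil\mu\rceil$. ∎

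**Proof of Lemma 2.** Clearly $P_j^{(t)}\subseteq P^{(t)}$. We show by induction on $t$ that each bounded subset of $P^{(t)}$ lies in $P_j^{(t)}$ for large $j$. This is clear for $t=0$.

Write $Q=P^{(t)}=\operatorname{conv}X+\operatorname{cone}Y$, with $X$ and $Y$ finite and $Y$ integral. Let $S\subseteq Q'$ be bounded. For large $j$, the set $P_j^{(t)}$ contains $X$, $S$ and $S+Y$.

Take $x\in S$ and an integer form $a$. If $a\ge0$ on $Y$, then $a$ has the same minimum on $P_j^{(t)}$ as on $Q$, so $x$ satisfies the rounded bound. Otherwise $a(x+y)\le ax-1$ for some $y\in Y$, and $x$ again satisfies it. Hence $x\in P_j^{(t+1)}$. ∎

**Proof of Lemma 3.** We may assume $C\ne\emptyset$ and $d\ge1$. Choose unimodular coordinates in which $V$ has the stated form, and let $D$ be the projection of $C-C$ to the first $d$ coordinates. The compact set $D/N$ has no nonzero integer point. Enlarge $D$ slightly to a symmetric convex body with the same property.

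John's theorem gives a centered ellipsoid $E$ with $E\subseteq D\subseteq\sqrt d\,E$. In the norm of $E$, nonzero integer vectors have length at least $1/N$. By (B), there are $d$ independent integer forms whose maxima on $D$ are at most $d^{3/2}N$.

The lattice of integer forms has a basis whose members are combinations of these forms with coefficients in $[0,1]$. Use that basis as $x_1,\dots,x_d$. The widths on $C$ are at most $d^{5/2}N\le n^3N$. ∎

**Proof of Lemma 4.** Let $\varphi$ be the convex function that equals $\xi^2$ at each integer $\xi$ and is linear between consecutive integers. Put

$$W=2dN^2,\qquad M=\frac{W+1}{\varepsilon},\qquad L=2(33d)^2,\qquad \eta=\frac1{8L},$$

$$F(y)=\sum_{i=1}^d\bigl(y_i^2+\varphi(y_i)\bigr)-Mh(y).$$

The sum lies between $0$ and $W$ on $[0,N]^d$. Write $C_t=K^{(t)}\cap\{h\le1\}$.

*Claim. If $F\le\Psi$ on $C_t$ and $\Psi\ge W-M+1$, then $F\le\Psi-\eta$ on $C_{t+2}$.*

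Start with $\Psi=W$. After $O(M/\eta)=O(d^3N^2/\varepsilon)$ rounds, the claim gives $F<W-M+1$ on the remaining cap. There $h>1-(W+1)/M=1-\varepsilon$, as required.

To prove the claim, let $x\in C_t$ have $F(x)>\Psi-\eta$. We show that $x\notin K^{(t+2)}$. First observe that

$$F(y)\le\Psi-1\quad\text{whenever } y\in[0,N]^d \text{ and } h(y)\ge1. \tag{2}$$

In particular $h(x)<1$. It follows that

$$\text{if } H \text{ is affine, } H\le F \text{ and } H(x)\ge\Psi-1, \text{ then } H\le\Psi \text{ on } K^{(t)}. \tag{3}$$

Indeed, a point $y\in K^{(t)}$ with $H(y)>\Psi$ must have $h(y)>1$. The segment from $x$ to $y$ then meets $\{h=1\}$ at a point where $H>\Psi-1$, contrary to (2).

*Case 1. Some $x_i$ is at distance at least $1/(64d)$ from the integers.* For a subgradient $g$ of $F$ at $x$,

$$F(y)\ge F(x)+g(y-x)+|y-x|^2.$$

Round $Lg$ to a nearest integer vector $a_0$. Adding $e_i$ to $a_0$ moves $a_0x$ modulo 1 by a fixed step of length between $1/(64d)$ and $1/2$. So some $a=a_0+je_i$ with $0\le j\le32d$ has $\{ax\}\in[\tfrac14,\tfrac34]$.

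The error $f=a-Lg$ has $|f|\le33d$. The function

$$H(y)=F(x)+\frac{a(y-x)}{L}-\frac{|f|^2}{4L^2}$$

satisfies the hypotheses of (3). Hence, on $K^{(t)}$,

$$a(y-x)<L\eta+\frac{|f|^2}{4L}\le\frac14.$$

The next round gives $ay\le\lfloor ax\rfloor$, which excludes $x$.

*Case 2. There is an integer point $z$ with $\|x-z\|_\infty<1/(64d)$.* Then $z\in[0,N]^d$. With $g=4z-M\nabla h$ we have

$$F(y)\ge F(z)+g(y-z)+\|y-z\|_1\quad\text{for all }y,$$

$$F(x)\le F(z)+g(x-z)+2\|x-z\|_1.$$

Take any $\ell\in[2,4]$ and any integer vector $a$ with $\|a-\ell g\|_\infty\le2$. The function $H(y)=F(z)+a(y-z)/\ell$ satisfies $H\le F$ and

$$H(x)\ge F(x)-3\|x-z\|_1>\Psi-\tfrac1{16}.$$

Put $\sigma=\Psi-F(z)$. By (3) and the last inequality,

$$a(y-z)\le\ell\sigma\ \text{ on }K^{(t)},\qquad a(x-z)>\ell\sigma-\tfrac14. \tag{4}$$

If $\{\ell\sigma\}\ge\tfrac14$ for some $\ell\in[2,4]$, rounding (4) excludes $x$.

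Otherwise the interval between $2\sigma$ and $4\sigma$ lies in $[j,j+\tfrac14)$ for one integer $j$, which forces $0\le2\sigma<\tfrac14$. Take $\ell=2$, and let $a_0$ be a nearest integer vector to $2g$. Rounding (4) for all the vectors $a_0\pm e_i$ gives

$$a_0(y-z)\le-\|y-z\|_\infty\quad\text{on }K^{(t+1)}.$$

Now $F(z)>\Psi-1$, so $h(z)<1$ by (2), and therefore $z\notin K$. Hence $a_0(y-z)<0$ on the compact set $K^{(t+1)}$. The next round gives $a_0(y-z)\le-1$, which excludes $x$ by (4). ∎

**Proof of Lemma 5.** Put $\varepsilon=1/(2n+2)$ and $N=n^2/\varepsilon+1$. Let $T_0=O(n^{16})$ be an integer bounding the number of rounds in Lemma 4, for this $\varepsilon$, dimensions at most $n$, and boxes of side $n^3N+1$. We prove the following by induction on $k=0,\dots,n$.

*Claim. Let $h$ be affine and nonnegative on $K$. Suppose that $h$ is constant along a $k$-dimensional subspace $V$ that is $N$-complete for $C=K\cap\{h\le1\}$. Then $h>1-(2k+1)\varepsilon$ on $K^{((k+1)T_0)}$.*

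Taking $h=0$ and $V=\mathbb R^n$ then proves the lemma, with $\rho=(n+1)T_0$.

Use the coordinates of Lemma 3, and let $\pi$ be the projection to the first $d=n-k$ of them. After an integer translation, $\pi C\subseteq[0,n^3N+1]^d$. We regard $h$ also as a function on $\mathbb R^d$.

We first show that $Q=\pi(K^{(kT_0)})$ has no integer point $z$ with $h(z)\le1-2k\varepsilon$. For $k=0$ this is the hypothesis on $K$. Suppose that $k\ge1$ and that such a $z$ exists.

The fiber $K\cap\pi^{-1}(z)$ is nonempty and has no integer point. By (C), some nonzero integer form $w$ in the last $k$ variables has width at most $n^2$ on it. Linear programming duality supplies affine functions $\alpha,\beta$ with

$$\alpha(\pi x)\le wx\le\beta(\pi x)\quad\text{on }K,$$

where $\alpha(z)$ and $\beta(z)$ are the extreme values of $w$ on the fiber. Put

$$\tilde h=h+\frac{\varepsilon}{n^2}(\beta-\alpha),\qquad \tilde C=K\cap\{\tilde h\le1\}\subseteq C,\qquad \tilde V=V\cap\ker w.$$

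The function $\tilde h$ is nonnegative on $K$ and constant along $\tilde V$, which has dimension $k-1$.

To see that $\tilde V$ is $N$-complete for $\tilde C$, let $Nv=p-q+r$ with $v$ integral, $p,q\in\tilde C$ and $r\in\tilde V$. Completeness of $V$ gives $v\in V$, so $\pi p=\pi q$. Hence

$$N|wv|=|w(p-q)|\le(\beta-\alpha)(\pi p)\le n^2/\varepsilon<N.$$

Thus $wv=0$ and $v\in\tilde V$.

By induction, $\tilde h>1-(2k-1)\varepsilon$ on $K^{(kT_0)}$. But above $z$ we have $\tilde h\le1-2k\varepsilon+\varepsilon$, a contradiction.

If $d=0$, we have shown that $K^{(kT_0)}\cap\{h\le1-2k\varepsilon\}$ is empty, which suffices. If $d\ge1$, apply Lemma 4 to $Q$ and $h/(1-2k\varepsilon)$. After $T_0$ more rounds,

$$h>(1-2k\varepsilon)(1-\varepsilon)\ge1-(2k+1)\varepsilon.\qquad∎$$

**Proof of Lemma 6.** One round gives $u\ge-\lfloor G\rfloor$. Suppose that $u\ge-j$ holds, where $j$ is a positive integer. The face on which $u=-j$ has no integer point. By (A) and Lemma 5, it is empty after $\rho$ rounds. One more round gives $u\ge-j+1$. Repeat this step $\lfloor G\rfloor$ times. ∎

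**Proof of Lemma 7.** Let

$$Z=\{p\in\{0,\dots,M\}^m:\theta p>1\},\qquad U=\operatorname{conv}Z+\mathbb R^m_+.$$

The set $Z$ contains every $Me_j$, so $u(z)\in U$ for every integer point $z$ of $K$. Also $\theta p>1$ on $U$.

For $g\ge0$, put $\mu(g)=\min_{p\in Z}gp$. By Cramer's rule, $U$ is defined by inequalities $cp\ge\mu(c)$ with $c$ integral, nonnegative, and $\|c\|_\infty\le(mM)^m$. It suffices to derive $cu\ge\mu(c)$ for each such $c$.

We use the following comparison. For nonnegative vectors $g,g',p$,

$$gp\ge\mu(g)\quad\Longrightarrow\quad g'p\ge\mu(g')-M\|g'-g\|_1. \tag{5}$$

If some $p_j\ge M$, this holds because $Me_j\in Z$. Otherwise let $q\in Z$ attain $\mu(g)$, and write $g'p=g'q+g(p-q)+(g'-g)(p-q)$.

Let $J=O(m\log(2mM))$ be the least positive integer with $\tfrac43\,4^{-J}\|c\|_\infty<\tfrac12$. For $0\le i\le J$, choose a number $\ell_i\in[\tfrac23\,4^{-i},\tfrac43\,4^{-i}]$ and an integer vector $a_i$ that together minimize

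$$r_i=\|a_i-\ell_ic\|_\infty.$$

Then $a_i\ge0$, $r_i\le\tfrac12$ and $a_J=0$. We take $\ell_0=1$ and $a_0=c$.

For each integer $s\ge1$, at most $ms$ indices have $r_i\ge2^{-s}$. Suppose instead that the set $I$ of these indices is larger. Divide $[0,1)^m$ into $2^{ms}$ half-open cubes of side $2^{-s}$. Two of the vectors $\sum_{i\in S}4^{-i}c$, with $S\subseteq I$, fall in the same cube modulo 1. Let $i$ be the least index at which the two subsets differ. The difference of the vectors is $\pm\ell c$ for some $\ell\in[\tfrac23\,4^{-i},\tfrac43\,4^{-i}]$. Thus $r_i<2^{-s}$, a contradiction. Consequently

$$\sum_i r_i\le\sum_{s\ge1}2^{-s}ms=2m.$$

We now derive $a_iu\ge\mu(a_i)$ for $i=J,J-1,\dots,0$. The first inequality is trivial. Given the one for $i+1$, apply (5) with $g=(\ell_i/\ell_{i+1})a_{i+1}$ and $g'=a_i$. Since $\ell_i/\ell_{i+1}\le8$, we obtain

$$a_iu-\mu(a_i)\ge-Mm(r_i+8r_{i+1}).$$

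Lemma 6 closes this gap. The total number of rounds is at most $(18m^2M+J)(\rho+1)=O(m^2M\rho)$. ∎

**Proof of Lemma 8.** Choose $x^0\in K$ with $h(x^0)=0$. By convexity,

$$|x_i-x_i^0|\le N\max(1,h(x))\qquad(x\in K,\ i\le d).$$

Put $\ell=2dN$. Write the linear part of $\ell h$ as $a+f$, where $a$ is integral, $\|f\|_\infty\le\tfrac12$, and both involve only $x_1,\dots,x_d$.

List the $2d$ forms $a\pm de_i$ as $a_1,\dots,a_{2d}$, and give them the corresponding weights $\lambda_j=(1\pm f_i)/(2d)$. Then

$$\lambda_j\ge\frac1{4d},\qquad\sum_j\lambda_j=1,\qquad\sum_j\lambda_ja_j=a+f.$$

On $K$ we have

$$a_j(x-x^0)\ge\ell h(x)-\tfrac32dN\max(1,h(x))\ge-\ell.$$

The integer affine functions $u_j(x)=a_jx-\lfloor a_jx^0\rfloor+\ell$ are therefore nonnegative on $K$. They satisfy $\sum_j\lambda_ju_j=\ell h+\gamma$ for a constant $\gamma\in[\ell,\ell+1)$.

So $h>1$ is equivalent to $\theta u>1$, where $\theta=\lambda/(\ell+\gamma)$. Since $\theta_j>1/(12d\ell)$, Lemma 7 applies with $m=2d$ and $M=24d^2N$. ∎

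**Proof of Lemma 9.** For $k=0$, take $C^-=C$. Otherwise choose $p_i,q_i\in C$ such that

$$b_i=(p_i-q_i)/N\in v_i+\operatorname{span}(v_1,\dots,v_{i-1}).$$

Let $B=\sum_i[-\tfrac12,\tfrac12]\,b_i$, and let $\|\cdot\|_B$ be the norm on $V$ with unit ball $B$. Every translate of $B$ in $V$ contains an integer combination of the $v_i$. To find one, choose the coefficient of $v_k$, then that of $v_{k-1}$, and so on.

Let $p$ be the mean of the $2k$ points $p_i,q_i$. Averaging the segments $[q_i,p_i]$ shows that $p+(N/k)B\subseteq C$. Put

$$C^-=\frac{N'}{N}\,C+\Bigl(1-\frac{N'}{N}\Bigr)p,\qquad s=\frac{N-N'}{k}>t.$$

The $v_i$ form an $N'$-chain for $C^-$, and $y+sB\subseteq C$ for every $y\in C^-$.

Suppose that $y+V$ meets $R$ for some $y\in C^-$. Choose $q$ in this intersection with $\|q-y\|_B$ least. Since $R$ misses $C$, we have $\|q-y\|_B>s$.

Choose an integer vector $v\in(y-q)/s+B$. Then $q+sv\in y+sB\subseteq P$, so rule (1) puts

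$$q+(s-t)v=\frac ts\,q+\Bigl(1-\frac ts\Bigr)(q+sv)$$

in $R$. This point lies in $y+V$ and is strictly closer to $y$ than $q$ is, a contradiction. ∎

**Proof of Lemma 10.** Let $T=O(n^{26}t)$ be an integer bounding the number of rounds in Lemma 8 for width $4n^5t$. The assertion is trivial for $k=n+1$.

Assume it for $k+1$, and put $K=P^{((n-k)T)}$. Suppose that a nonempty compact convex set $C\subseteq K^{(T)}\setminus R$ has an $N_k$-chain of length $k$, spanning $V$.

Since $N_k-N_{k+1}=2nt>kt$, Lemma 9 gives a set $C^-\subseteq C$ for which these vectors form an $N_{k+1}$-chain, with $C^-+V$ disjoint from $R$. As $R$ is nonempty, $k<n$.

Strictly separate the closed convex set $C^-+V$ from the compact convex set $R$. This gives an affine function $h$, constant along $V$, with $h<1$ on $C^-$ and $h>1$ on $R$. Rescale $h-1$ by a positive factor so that $\min_Kh=0$.

The cap $\hat C=K\cap\{h\le1\}$ misses $R$, and so has no integer point. It contains $C^-$, so our vectors form an $N_{k+1}$-chain for it. By the assertion for $k+1$, that chain cannot be extended. Hence $V$ is $N_{k+1}$-complete for $\hat C$.

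In the coordinates of Lemma 3, $h$ depends only on $x_1,\dots,x_{n-k}$. These variables have width at most $n^3N_{k+1}\le4n^5t$ on $\hat C$. Lemma 8 gives $h>1$ on $K^{(T)}$, which contradicts $C^-\subseteq K^{(T)}$. ∎

**Proof of Corollary 2.** We first show that every $y\in P_I$ is a convex combination of integer points $z\in P$ with

$$\|A(z-y)\|_\infty\le n\Delta. \tag{6}$$

Choose $B$ so large that $y$ lies in the convex hull of the finite set $S=\{z\in P\cap\mathbb Z^n:\|Az\|_\infty\le B\}$. Among its representations $y=\sum_{z\in S}\lambda_zz$ as a convex combination, take one minimizing $\sum\lambda_z|Az|^2$.

Suppose that $z$ and $z'$ have positive weights and $\|A(z-z')\|_\infty>n\Delta$. Consider the cone of vectors $g$ for which each entry of $Ag$ is zero or has the sign of the corresponding entry of $A(z-z')$. This cone is pointed. By Cramer's rule, it is generated by integer vectors with $\|Ag\|_\infty\le\Delta$.

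Write $z-z'$ as a nonnegative combination of at most $n$ of these generators. One of them, say $g$, has a coefficient exceeding 1. The entries of $A(z-g)$ and $A(z'+g)$ lie between those of $Az$ and $Az'$, so $z-g$ and $z'+g$ belong to $S$.

Shift an equal small weight from $z,z'$ to these two points. This preserves $y$. It changes the sum being minimized by a positive multiple of $-2\,Ag\cdot A(z-z'-g)$, which is negative. This contradiction proves (6).

Put $t=n\Delta+1$. Suppose that $y\in P_I$, $v$ is integral and $y+tv\in P$. Let $z$ be a point of the combination above, and let $ax\ge\beta$ be a constraint of $P$. If $av\ge0$, then $a(z+v)\ge\beta$. If $av\le-1$, then

$$a(z+v)\ge ay-n\Delta+av\ge a(y+tv)\ge\beta.$$

Thus every $z+v$ lies in $P$, and $y+v\in P_I$.

Finally, suppose that $y+(s+t)v\in P$ with $s\ge0$. Repeating the last step gives $y+(\lfloor s\rfloor+1)v\in P_I$, and hence $y+sv\in P_I$. ∎

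**Proof of Corollary 3.** For fixed $n$, one can compute in polynomial time a description of $P_I$ by integer inequalities $c_jx\le\gamma_j$ [14]. If $P_I$ is empty, return $0$. Otherwise, say that a positive integer $t$ *passes* if, for some $j$, the system

$$y\in P_I,\qquad c_jy=\gamma_j,\qquad v\in\mathbb Z^n,\qquad c_jv\ge1,\qquad y+tv\in P$$

has a solution. This can be decided in polynomial time [15].

If $t$ passes, then so do all smaller positive integers, and $\tau(P)\ge t$. If $P_I$ is not $t$-absorbing, then $t$ passes: take for $y$ the last point of $P_I$ on a ray violating (1).

By Corollary 2, bisection finds the largest passing $t$ in polynomial time. Take $t=0$ if none passes. Then $t\le\tau(P)\le t+1$, and Corollary 1 applies. ∎

## APPENDIX II

### Earlier Bounds on the Rank: Comparison and Sources

The closest work is that of Conforti, Del Pia, Di Summa, Faenza and Grappe [6]. Their Lemma 5 is the inequality $\operatorname{rank}P\ge\tau(P)$, which they derive from a lemma of Chvátal, Cook and Hartmann [5]. Our Lemma 1 is the same argument with $P^{(t)}$ in place of $P_I$. They use it to characterize the integral polyhedra whose relaxations have unbounded rank. Our theorem is a quantitative converse to that lower bound, valid for each individual relaxation and each level of the hierarchy.

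Cook, Coullard and Turán [7] bounded the rank of polyhedra without integer points by $n^{O(n)}$. Cook, Gerards, Schrijver and Tardos [8] bounded the rank in terms of $n$ and the subdeterminants. Eisenbrand and Rothvoss [10] quote both results, the second in the form $(n\alpha)^{O(n^2)}$ for matrix entries bounded by $\alpha$. Lemma 5 makes the first bound polynomial, as the main argument requires. For matrices of rank $n$, Corollary 2 and Hadamard's inequality reduce the second to $n^{n/2+O(1)}\alpha^n$.

For polytopes in the unit cube, Eisenbrand and Schulz [11] proved the bound $O(n^2\log n)$, and Del Pia [9] improved it to $O(n^2)$. These bounds are much sharper than ours in that case. The examples of Rothvoss and Sanità [16] have rank $\Omega(n^2)$, while every polytope in the cube has overhang at most 1. This is why $\kappa(n)$ must be at least quadratic. Bhardwaj and Narayanan [3] have bounded the split rank by a polynomial in the input length. Problem 1 rules out such a bound for the roundings considered here.

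Several steps of the proof come from earlier work:

1. Lemma 6 is the standard argument of emptying successive faces [1, 7, 17].
2. The choice of a flat direction in each fiber in Lemma 5 follows Lenstra [15].
3. The scaling of the normal vector in Lemma 7 follows Eisenbrand and Schulz [11]. Our pigeonhole estimate saves a logarithm, as Del Pia [9] did in the cube.
4. The sign-compatible decomposition in Corollary 2 is the one used in [8].

The least possible growth of $\kappa(n)$ remains open.

## REFERENCES

1. AVERKOV, G., CONFORTI, M., DEL PIA, A., DI SUMMA, M., and FAENZA, Y., "On the Convergence of the Affine Hull of the Chvátal–Gomory Closures," arXiv:1210.6280.

2. BANASZCZYK, W., "New Bounds in Some Transference Theorems in the Geometry of Numbers," *Mathematische Annalen* 296, 1993.

3. BHARDWAJ, A., and NARAYANAN, V., "A Polynomial Bound on Split Rank," arXiv:2611.16231, 2026.

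4. CHVÁTAL, V., "Edmonds Polytopes and a Hierarchy of Combinatorial Problems," *Discrete Mathematics* 4, 1973.

5. CHVÁTAL, V., COOK, W., and HARTMANN, M., "On Cutting-Plane Proofs in Combinatorial Optimization," *Linear Algebra and its Applications* 114/115, 1989.

6. CONFORTI, M., DEL PIA, A., DI SUMMA, M., FAENZA, Y., and GRAPPE, R., "Reverse Chvátal–Gomory Rank," arXiv:1211.0388.

7. COOK, W., COULLARD, C. R., and TURÁN, G., "On the Complexity of Cutting-Plane Proofs," *Discrete Applied Mathematics* 18, 1987.

8. COOK, W., GERARDS, A. M. H., SCHRIJVER, A., and TARDOS, É., "Sensitivity Theorems in Integer Linear Programming," *Mathematical Programming* 34, 1986.

9. DEL PIA, A., "A Quadratic Upper Bound on the Chvátal Rank of Polytopes in the 0/1-Cube," arXiv:2609.32210, 2026.

10. EISENBRAND, F., and ROTHVOSS, T., "A Parameterized Linear Formulation of the Integer Hull," arXiv:2501.02347, 2025.

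11. EISENBRAND, F., and SCHULZ, A. S., "Bounds on the Chvátal Rank of Polytopes in the 0/1-Cube," *Combinatorica* 23, 2003.

12. GLOVER, F., "An All-Integer Integer Programming Algorithm," *O.N.R. Research Memorandum No. 112*, Carnegie Institute of Technology, 1963.

13. GOMORY, R. E., "All-Integer Integer Programming Algorithm," *IBM Research Report RC-189*, 1960.

14. HARTMANN, M., *Cutting Planes and the Complexity of the Integer Hull*, Ph.D. thesis, Cornell University, 1989.

15. LENSTRA, H. W., JR., "Integer Programming with a Fixed Number of Variables," *Mathematics of Operations Research* 8, 1983.

16. ROTHVOSS, T., and SANITÀ, L., "0/1 Polytopes with Quadratic Chvátal Rank," *Operations Research* 65, 2017.

17. SCHRIJVER, A., "On Cutting Planes," *Annals of Discrete Mathematics* 9, 1980.
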